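# Rank Dependence of First-Order Methods in High-Dimensional Symmetric Cone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Barakat, Lin, Lazarsfeld and Varvitsiotis showed that optimistic multiplicative weights reach duality gap $O(L\ln(r_1r_2)/T)$ after $T$ rounds in every $L$-smooth convex-concave game over symmetric cones of ranks $r_1,r_2$. We study when the logarithm of the rank is necessary. Suppose that both players use the same irreducible cone, of rank $r$ and dimension at least a constant times $T^{12}$, and that $T\ge\ln r$. We prove that every first-order method, even a randomized one, then has worst-case expected gap $\Omega(L\ln r/T)$. For bilinear games on reducible cones, the rank overstates the difficulty. Let $\rho_i$ be the largest rank of an irreducible factor of the $i$-th cone. If $\rho_1,\rho_2\ge2$ and $T\ge\ln^3(r_1r_2)$, a deterministic method with unrestricted computation reaches gap $O(L\sqrt{\ln\rho_1\ln\rho_2}/T)$ with $T$ queries. This is optimal among deterministic methods when those factors have dimension at least a constant times $T^{12}$.

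## 1 Introduction

A cone of positive semidefinite matrices and a long product of second-order cones can have the same rank. The framework of symmetric cone games (SCGs) of Barakat et al. (2026) then gives them the same guarantee. Consider the problem

$$\min_{x\in\Delta_1}\ \max_{y\in\Delta_2} f(x,y),\tag{1}$$

where $\Delta_i$ consists of the trace-one elements of a symmetric cone of rank $r_i$, and $f$ is convex-concave with $L$-Lipschitz gradient in the trace norm. Their algorithm, Optimistic Symmetric Cone Multiplicative Weights Updates (OSCMWU), reaches duality gap $O(L\ln(r_1r_2)/T)$ in $T$ rounds.

Existing lower bounds do not decide whether this can be improved. Euclidean constructions give $\Omega(L/T)$ with no growth in the rank (Nemirovsky, 1992; Ouyang and Xu, 2021). Regret lower bounds do contain the logarithm (Tsuchiya, 2026), but they constrain only the average of the strategies played. That restriction matters: for bilinear games on simplices, methods with other outputs reach gap $\tilde O(L/T^{3/2})$ (Karmarkar et al., 2026).

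In this work we allow arbitrary queries in the strategy sets and an arbitrary output. Our contributions are the following.

- **A tight lower bound for randomized methods.** On an irreducible cone of rank $r$ and dimension at least a constant times $T^{12}$, with $T\ge\ln r$, the minimax gap for smooth convex-concave games is $\Theta(L\ln r/T)$. In this regime OSCMWU is optimal up to an absolute constant (Theorem 1 and Corollary 2).

- **Fewer queries on reducible cones.** For bilinear games on any symmetric cones, we give a deterministic method whose $1/T$ term involves only the largest ranks $\rho_1,\rho_2$ of irreducible factors. When both players use the same cone, the gap is $O(L\ln\rho/T+L(\ln r/T)^{3/2})$ (Theorem 5). This bounds queries, not running time.

- **The optimal deterministic rate for bilinear SCGs.** The rate is $\Theta(L\sqrt{\ln\rho_1\ln\rho_2}/T)$ when $T\ge\ln^3(r_1r_2)$ and each cone has a factor of rank $\rho_i$ and dimension at least a constant times $T^{12}$ (Corollary 6).

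The appendix contains a further discussion of related work and all proofs.

## 2 Preliminaries: Simple Ideals, Entropy, and the Oracle Model

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and $a\lesssim b$ means $a\le Cb$. Norms on $\mathbb R^N$ are written $|\cdot|_p$.

**Euclidean Jordan algebras.** A Euclidean Jordan algebra (EJA) $\mathcal J$ has a product $\circ$, an identity $e$ and the inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. Its generalized simplex $\Delta$ is the set of squares of trace one. We write $\|x\|_p$ for the $p$-norm of the eigenvalues of $x$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are dual.

**Simple ideals.** Every EJA is an orthogonal direct sum of simple ideals, which correspond to the irreducible factors of its cone. A simple ideal of dimension greater than 27 is of one of two kinds (Faraut and Korányi, 1994):

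- a *spin factor*, which has rank 2 and gives a second-order cone;
- a *matrix algebra* of Hermitian $n\times n$ matrices over $\mathbb R$, $\mathbb C$ or the quaternions, which has rank $n$ and dimension at most $2n^2$.

**Entropy.** On the relative interior of $\Delta$, let $\Phi(x)=\operatorname{tr}(x\circ\ln x)$, and let $D(x',x)=\operatorname{tr}(x'\circ(\ln x'-\ln x))$ be its Bregman divergence. Barakat et al. (2026, Theorems 7 and 14) prove that, for every Jordan frame $(e_i)$,

$$D(x',x)\ge\tfrac12\|x'-x\|_1^2,\qquad D(x',x)\ge \mathrm{KL}\big((\langle x',e_i\rangle)_i,(\langle x,e_i\rangle)_i\big).\tag{2}$$

They state the second inequality for simple algebras and unnormalized arguments. Summing over the simple ideals gives the form above.

**Oracle model.** Fix EJAs $\mathcal J_1,\mathcal J_2$ and let $Z=\Delta_1\times\Delta_2$. A method makes $T$ adaptive queries $z\in Z$, receives $f(z)$ and $\nabla f(z)$, and outputs $(\hat x,\hat y)\in Z$. Its rules are arbitrary measurable maps. Its error is the duality gap $\max_yf(\hat x,y)-\min_xf(x,\hat y)$.

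We call $f$ *$L$-smooth* if both partial gradients are $L$-Lipschitz on $Z$ from $\|x\|_1+\|y\|_1$ to $\|\cdot\|_\infty$. This is Assumption 1 of Barakat et al. (2026). We consider two minimax errors:

- $\mathcal E^{\rm ran}(T)$ is the least worst-case expected gap of a randomized method on $L$-smooth convex-concave functions.
- $\mathcal E^{\rm bil}(T)$ is the least worst-case gap of a deterministic method on bilinear functions with $|f|\le L$ on $Z$.

Functions of the second kind satisfy $|f(x,y)|\le L\|x\|_1\|y\|_1$ and are $L$-smooth.

## 3 Lower Bounds for Symmetric Cone Games

### 3.1 The Logarithm of the Rank Is Necessary on Large Irreducible Cones

**Theorem 1.** *There are absolute constants $c,C_*>0$ such that the following holds for all $T\ge1$. Suppose that, for $i=1,2$, the algebra $\mathcal J_i$ has a simple ideal of rank $n_i$ and dimension at least $C_*T^{12}$. Then*

$$\min\{\mathcal E^{\rm ran}(T),\ \mathcal E^{\rm bil}(T)\}\ \ge\ cL\prod_{i=1}^2\min\Big\{1,\sqrt{\frac{\ln n_i}{T}}\Big\}.$$

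We have not optimized the exponent 12. The guarantee for OSCMWU (Barakat et al., 2026, Theorem 11) gives the matching upper bound in the next statement.

**Corollary 2.** *If both players use the same irreducible cone, of rank $r$ and dimension at least $C_*T^{12}$, and $T\ge\ln r$, then $\mathcal E^{\rm ran}(T)$ and $\mathcal E^{\rm bil}(T)$ are both $\Theta(L\ln r/T)$.*

### 3.2 Nested Gaussian Elements and a Flattened Chain

The hard game is a chain of $N\approx T$ hidden linear functionals for each player, and each query reveals one more link. If all the functionals of player $i$ equal $\delta_i$ at some strategy, an output that misses the last link has gap about $\delta_1\delta_2$. On a Euclidean ball, $\delta_i$ is of order $N^{-1/2}$. We increase it by a factor of order $\sqrt{\ln n_i}$ while keeping the smoothness constant bounded.

For $a\in\mathbb R^N$, put $a_0=0$ and $(\partial a)_t=a_t-a_{t-1}$. For $\ell\ge1$, define the norm

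$$\|a\|_{[\ell]}=\min_{a=u+m}\max\{|u|_2,\ \sqrt\ell\,|\partial m|_1\}.$$

It satisfies $\|a\|_{[1]}\le\|a\|_{[\ell]}\le|a|_2$.

**Proposition 3** (Nested Gaussian elements). *There are absolute constants $C_0,d_*$ with the following property. Let $N=k\ell$ and $d\ge\max\{N,d_*\}$, with $k,\ell,d$ positive integers, and let $\delta=1/(2\sqrt\ell)$. Suppose that $\mathcal J$ has a matrix ideal of rank at least $4^kd$, or that $k=1$ and $\mathcal J$ has a spin ideal of dimension at least $d+1$. Then there are random $G_1,\dots,G_N\in\mathcal J$ and $x^*\in\Delta$ such that:*

*(a) Given $G_1,\dots,G_{t-1}$, the element $G_t$ is centered Gaussian, with $\operatorname{Var}\langle G_t,x\rangle\le2\|x\|_2^2/d$ for all $x$.*

*(b) With probability at least $9/10$, the map $\xi(x)=(\langle G_t,x\rangle)_{t\le N}$ satisfies*

$$\|\xi(x)\|_{[\ell]}\le C_0\|x\|_1\ \text{ for all }x\in\mathcal J,\qquad |\xi(x^*)-\delta\mathbf 1|_2\le C_0\sqrt{N/d}.$$

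The construction has $k$ stages. Each stage draws $\ell$ Gaussian matrices on the current subspace. It then passes to a subspace of a quarter of the dimension, on which their sum compresses to a positive multiple of the identity. A stage uses only a constant factor of the rank, which leaves room for logarithmically many stages.

Against randomized methods, the chain must be exactly flat in the coordinates that have not been discovered. Flattening each coordinate separately would add curvature in all of them at once. Since $|\xi(x^*)|_2^2\approx k/4$, this could multiply $L$ by $k$ and cancel the gain. We therefore use thresholds that grow along the chain, so that the added curvature has total weight $O(\ell)$ at every point.

**Proposition 4** (Flattened chain). *Let $1\le\ell\le N$ and $\theta>0$. There is a $C^2$ function $F(s,\eta)$ on $\mathbb R^N\times\mathbb R^N$, convex in $s$ and concave in $\eta$, such that:*

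*(a) $|F(s,\eta)-\langle s,\eta\rangle|\lesssim N\theta e^{N/\ell}(|s|_\infty+|\eta|_\infty)$.*

*(b) On the open set where $|s_t|,|\eta_t|<\theta$ for all $t>j$, we have $F(s,\eta)=F(s^{\le j},\eta^{\le j})$. The superscript sets the coordinates after $j$ to zero.*

*(c) At every point, the second derivative of $F$ in a direction $(\partial b,h)$ has absolute value $\lesssim(\|b\|_{[1]}+\|h\|_{[\ell]})^2$.*

## 4 Bilinear Games on Reducible Cones

Let $r_i$ be the rank of $\mathcal J_i$, let $\rho_i$ be the largest rank of its simple ideals, and put $\Lambda=\ln(r_1r_2)$.

**Theorem 5.** *For all EJAs $\mathcal J_1,\mathcal J_2$ and all $T\ge1$,*

$$\mathcal E^{\rm bil}(T)\ \lesssim\ L\prod_{i=1}^2\Big(\frac{\ln\rho_i}{T}+\Big(\frac\Lambda T\Big)^{3/2}\Big)^{1/2}.$$

**Corollary 6.** *If $T\ge\Lambda^3$ and $\rho_1,\rho_2\ge2$, then $\mathcal E^{\rm bil}(T)\lesssim L\sqrt{\ln\rho_1\ln\rho_2}/T$. If, in addition, each $\mathcal J_i$ has a simple ideal of rank $\rho_i$ and dimension at least $C_*T^{12}$, this bound is tight up to an absolute constant.*

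Indeed, these assumptions give $(\Lambda/T)^{3/2}\le1/T$ and $T\ge\ln\rho_i$, so Theorems 1 and 5 match.

A strategy can move within the simple ideals, or it can move weight between them. Our method controls the first motion by entropy. It controls the second by learning a model of the payoff.

**Parameters.** Normalize $L=1$ and let $N=\lfloor T/2\rfloor$. The gap never exceeds 2, and it is zero if $\Lambda=0$. We may therefore assume $N\ge\Lambda>0$. Set

$$\lambda_i=\ln\rho_i+\frac{\Lambda^{3/2}}{\sqrt N}\le2\Lambda,\qquad \alpha=\frac{\Lambda}{N\lambda_1\lambda_2}\le\frac1{\Lambda^2},\qquad\varepsilon=C_2\frac{\sqrt{\lambda_1\lambda_2}}{N},$$

where $C_2$ is a large absolute constant. We may also assume $\varepsilon<1$.

**Potential.** For $z=(x,y)$ in the relative interior of $Z$, write $x=\sum_ip_iv_i$ and $y=\sum_jq_jw_j$. Here $p,q$ are probability vectors, and $v_i,w_j$ are trace-one elements of the simple ideals. Define

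$$\Theta(z)=\frac{\sum_ip_i\Phi(v_i)}{\lambda_1}+\frac{\sum_jq_j\Phi(w_j)}{\lambda_2}+\frac{\Phi(x)+\Phi(y)}\Lambda\in[-3,0],$$

and let $D_\Theta$ be its Bregman divergence. For a bilinear form $B(v,w)=\langle Bv,w\rangle=\langle v,B^*w\rangle$, define

$$S^0_z(B)=\sum_{i,j}p_iq_jB(v_i,w_j)^2,\quad S^1_z(B)=\sum_ip_i\langle(Bv_i)^2,y\rangle,\quad S^2_z(B)=\sum_jq_j\langle(B^*w_j)^2,x\rangle.$$

These are nonnegative quadratic forms in $B$. With a small absolute constant $\kappa$, put

$$S_z=\Lambda S_z^0+\lambda_2S_z^1+\lambda_1S_z^2,\qquad V(z,B)=\Theta(z)+\kappa\alpha S_z(B).$$

**Method.** Let $\omega_B(z,z')=B(x,y')-B(x',y)$, so that the gap of $z$ is $\max_{z'\in Z}\omega_f(z,z')$. Call $B$ *consistent* if $|B|\le1$ on $Z$ and $B$ has the same gradient as $f$ at every point queried so far. Let $Z_1=(1-\varepsilon)Z+\varepsilon(e/r_1,e/r_2)$.

> **Level method with a learned payoff.** For $t=1,2,\dots$, while $Z_t\neq\emptyset$:
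>
> 1. Let $(z_t,M_t)$ minimize $V(z,B)$ over $z\in Z_t$ and consistent $B$. Query $z_t$.
> 2. Let $\hat M_t$ minimize $S_{z_t}(B-M_t)$ over the forms $B$ that are now consistent.
> 3. In $U_t=\{z\in Z_1:D_\Theta(z,z_t)\le12/N\}$, choose $\hat z_t$ with $\omega_{\hat M_t}(\hat z_t,z)\le0$ for all $z\in U_t$. Query $\hat z_t$.
> 4. Set $Z_{t+1}=\{z\in Z_t:\omega_f(\hat z_t,z)\ge\varepsilon\}$.
>
> Output the convex combination of the $\hat z_t$ with the smallest gap.

The answer at $\hat z_t$ determines the linear function $\omega_f(\hat z_t,\cdot)$, so step 4 and the output need no further queries. The method is centralized, and step 1 is a global minimization that need not be convex. It is not a practical replacement for OSCMWU.

## 5 Applications: Spectraplex and Second-Order Cone Games

### 5.1 Spectraplex Games

**Query complexity.** Let both players choose $n\times n$ real or complex density matrices, with $n$ sufficiently large and $n^{-1/7}\le\varepsilon/L\le c$. Then $\Theta(L\ln n/\varepsilon)$ queries are necessary and sufficient for gap $\varepsilon$. This holds for randomized methods on smooth convex-concave games, and for deterministic methods on bilinear games. In the bilinear case, $L$ bounds the payoff on product states. We make no claim under the stronger assumption that $L$ bounds the operator norm of a joint observable.

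**Prior work.** Su et al. (2026) prove an $\Omega(1/\varepsilon)$ bound for the uniformly averaged output of optimistic matrix mirror-prox. Our bound covers every output rule and includes the factor $\ln n$.

### 5.2 Products of Second-Order Cones

**Query complexity.** Let each cone be a product of $m$ second-order cones, with one joint trace constraint. Then $r_i=2m$ and $\rho_i=2$. Theorem 5 solves bilinear games with $O(L/\varepsilon+\ln^3(2m))$ queries, compared with the guarantee $O(L\ln(2m)/\varepsilon)$ for OSCMWU. The hybrid cones of Barakat et al. (2026) have one more factor, of $n\times n$ matrices. For $n\ge2$ our bound becomes $O(L\ln n/\varepsilon+\ln^3(n+2m))$.

**Prior work.** On two simplices, $\rho_i=1$ and Theorem 5 gives $O(\Lambda(L/\varepsilon)^{2/3})$ queries. This exponent is due to Karmarkar et al. (2026) and is optimal (Kornowski and Shamir, 2024). For a ball against a simplex, the bound of Karmarkar et al. has a better exponent than ours.

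## 6 Conclusion

On high-dimensional irreducible cones, no first-order method improves on the guarantee of OSCMWU by more than a constant in the regime of Corollary 2. For bilinear games in the regime of Corollary 6, the deterministic rate is set by the largest irreducible factor of each cone. We leave open the randomized complexity of bilinear SCGs, the rank dependence of general convex-concave games on reducible cones, and an efficient version of the level method.

## A Related Work

**Chain constructions.** Chains of differences are the standard hard instances on Euclidean balls (Ouyang and Xu, 2021). Kornowski and Shamir (2024) use a telescoping payoff built from Gaussian vectors projected away from the queries, and our deterministic argument uses the same device. Tsuchiya (2026) combines this payoff with repeated halving of a set of coordinates and a bounded-variation estimate. This gives $\Omega(\ln n)$ queries at constant accuracy on simplices. Proposition 3 can be viewed as a matrix counterpart in which each shrinking step costs the method $\ell$ queries. The pairing of eigenvectors in its proof is a standard construction for higher-rank numerical ranges (Choi et al., 2006).

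**Randomized methods.** Making a chain flat near its undiscovered coordinates is an idea of Woodworth and Srebro (2016); see also Carmon et al. (2020). Randomized lower bounds are known for higher-order convex-concave problems on Euclidean balls (Li et al., 2026) and for simplex-based matrix games (Wu and Fang, 2026). What Proposition 4 adds is control of the Hessian in the non-Euclidean norm $\|\cdot\|_{[\ell]}$.

**Learning the payoff.** Karmarkar et al. (2025, 2026) learn a model of the payoff matrix and measure its error in a local Frobenius norm. Our form $S^0$ is that squared norm, applied to the weights of the simple ideals. Level cuts go back to Lemaréchal et al. (1995), and Loginov et al. (2026) use deep cuts with the same kind of stopping certificate. Weighting the levels of an entropy differently is familiar from sequential games (Hoda et al., 2010).

## B Proofs for Section 3

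**Lemma 7.** *If $\|a\|_{[1]},\|b\|_{[1]}\le1$, then $|a|_\infty\le2$, $|\partial b|_2\le3$, and $|\sum_{t>j}a_t(\partial b)_t|\le7$ for all $0\le j\le N$.*

*Proof.* Write $a=u+m$ and $b=u'+m'$ as in the definition of the norm. Since $|m|_\infty\le|\partial m|_1\le1$, the first two claims follow. In the sum, $u$ against $\partial b$ contributes at most 3, and $m$ against $\partial m'$ contributes at most 1. The remaining part is

$$\sum_{t>j}m_t(\partial u')_t=m_Nu'_N-m_ju'_j-\sum_{t>j}(\partial m)_tu'_{t-1},$$

which has absolute value at most 3. ∎

### B.1 Proof of Proposition 3

We work inside the spin ideal, or inside the real symmetric matrices of order $4^kd$ placed in a corner of the matrix ideal. These inclusions preserve the trace, the inner product and $\|\cdot\|_\infty$. By duality, the orthogonal projection from $\mathcal J$ onto the subalgebra contracts $\|\cdot\|_1$, and it also contracts $\|\cdot\|_2$. Both conclusions therefore extend from the subalgebra to $\mathcal J$.

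**(i) Spin factors.** Here $\langle(a,v),(a',v')\rangle=2(aa'+v^\top v')$, $\|(a,v)\|_1\ge2|v|_2$, and $\Delta=\{(\frac12,v):|v|_2\le\frac12\}$. Take $G_t=(0,g_t)$ with independent $g_t\sim\mathcal N(0,I_d/d)$. This gives (a).

The matrix with columns $g_t$ has expected operator norm at most $1+\sqrt{N/d}\le2$. Let $v^*=\frac\delta2\sum_tg_t$. For large $d$, we have $|v^*|_2\le\frac12$ with probability at least $0.99$, and we then set $x^*=(\frac12,v^*)$. If $R$ is the Gram matrix of the $g_t$, then $\xi(x^*)=\delta R\mathbf1$, and $\mathbb E|\delta(R-I)\mathbf1|_2^2=(N+1)/(4d)$. Markov's inequality gives (b).

**(ii) Construction for matrix algebras.** Let $\mathrm{GOE}(n)$ be the centered Gaussian symmetric matrix $W$ of order $n$ with $\operatorname{Var}\langle W,x\rangle=2\|x\|_2^2/n$. Put $d_a=4^{k-a}d$ and $I_a=\{(a-1)\ell+1,\dots,a\ell\}$. Draw independent $W_t\sim\mathrm{GOE}(d_{a-1})$ for $t\in I_a$ and $1\le a\le k$. Let $\bar W_a=\ell^{-1/2}\sum_{t\in I_a}W_t$, which is again $\mathrm{GOE}(d_{a-1})$.

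Call stage $a$ *good* if $\|\bar W_a\|_\infty\le3$ and $\bar W_a$ has at least $d_a$ eigenvalues in each of $[\frac12,\infty)$ and $(-\infty,-\frac12]$. We use the semicircle law on $[-2,2]$ and the convergence of the norm to 2 (Anderson et al., 2010). The semicircle density is at most $1/\pi$, so its upper quartile is at least $\pi/4>\frac12$. Each ordered eigenvalue is 1-Lipschitz in $\|\cdot\|_2$. Gaussian concentration therefore shows that stage $a$ is good except with probability $Ce^{-cd_a}$. For $d_*$ large, all stages are good with probability at least $0.99$.

In a good stage, pair $d_a$ eigenvectors from the first interval with $d_a$ from the second, all orthonormal. In the plane of each pair, choose a unit vector with Rayleigh quotient $\frac12$. These vectors are the columns of a matrix $O_a$ satisfying

$$O_a^\top O_a=I,\qquad O_a^\top\bar W_aO_a=\tfrac12I.$$

In a bad stage, let $O_a$ be a fixed isometry of the same shape. We choose $O_a$ as a measurable function of $\bar W_a$. Define

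$$U_0=I,\qquad U_a=O_1\cdots O_a,\qquad P_a=U_aU_a^\top,\qquad G_t=U_{a-1}W_tU_{a-1}^\top\quad(t\in I_a).$$

The $P_a$ are decreasing projections of rank $d_a$. Since $U_{a-1}$ is determined by earlier stages, (a) holds.

**(iii) Compression bounds.** For $t\in I_a$, put $\bar G_a=U_{a-1}\bar W_aU_{a-1}^\top$ and

$$G_t^\perp=G_t-\ell^{-1/2}\bar G_a,\qquad Y_t=G_t-\delta P_a=G_t^\perp+\ell^{-1/2}(\bar G_a-\tfrac12P_a).$$

The residuals $W_t-\ell^{-1/2}\bar W_a$ are independent of $\bar W_1,\dots,\bar W_k$, on which we now condition. Fix $a-1\le b\le k$, a unit vector $\gamma\in\mathbb R^{I_a}$, and a unit vector $v$ in the range of $P_b$. Then $\sum_t\gamma_tv^\top G_t^\perp v$ is centered Gaussian with variance at most $2/d_{a-1}$. Its absolute value exceeds $5\sqrt{d_b/d_{a-1}}$ with probability at most $2e^{-25d_b/4}$.

Take a $\frac12$-net for $\gamma$ and a $\frac14$-net for $v$. There are at most $5^\ell9^{d_b}\le45^{d_b}$ pairs, and the supremum is at most four times the maximum over them. A union bound over the nets and over $(a,b)$ has failure probability at most $2k(k+1)e^{-2d}\le0.01$.

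In a good stage, $\bar G_a-\frac12P_a$ has norm at most 4, and its compression by $P_b$ vanishes for $b\ge a$. Hence, with probability at least $0.98$,

$$\Big\|P_b\Big(\sum_{t\in I_a}\gamma_tY_t\Big)P_b\Big\|_\infty\le24\cdot2^{-(b-a+1)}|\gamma|_2\quad\text{for all }\gamma\text{ and all }a-1\le b\le k.\tag{3}$$

**(iv) Proof of (b).** Let $v$ be a unit vector. Put $P_{k+1}=0$ and $v_b=(P_b-P_{b+1})v$. Every symmetric $Y$ with $Y=P_{a-1}YP_{a-1}$ satisfies the telescoping identity

$$v^\top Yv=\sum_{b=a-1}^kv_b^\top Y(P_bv+P_{b+1}v).$$

Together with (3), this gives

$$|(v^\top Y_tv)_{t\in I_a}|_2\le48\sum_{b\ge a-1}2^{-(b-a+1)}|v_b|_2.$$

Since $\sum_b|v_b|_2^2=1$, Young's convolution inequality gives $|(v^\top Y_tv)_{t\le N}|_2\le96$. The remaining part of $\xi(vv^\top)$ is $m_t=\delta|P_av|_2^2$ for $t\in I_a$. It is nonincreasing with values in $[0,\delta]$, so $|\partial m|_1\le2\delta=\ell^{-1/2}$. Thus $\|\xi(vv^\top)\|_{[\ell]}\le96$, and the spectral decomposition gives $\|\xi(x)\|_{[\ell]}\le96\|x\|_1$.

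Finally, let $x^*=P_k/d$. When all stages are good, $\langle G_t,x^*\rangle=\delta+\langle G_t^\perp,x^*\rangle$. Since $\mathbb E\sum_t\langle G_t^\perp,x^*\rangle^2\le2N/d^2$, Markov's inequality completes the proof. ∎

### B.2 Proof of Proposition 4

**(i) Definition.** We use three $C^2$ functions.

- The even function $\nu$ has $\nu(0)=\nu'(0)=0$. Its second derivative is 0 on $[0,\theta]$, 2 on $[2\theta,\infty)$, and affine in between.
- The cutoff $\chi:[0,\infty)\to[0,1]$ is fixed, and equals 1 on $[0,2]$ and 0 on $[3,\infty)$.
- The function $g$ has $g(0)=g'(0)=0$. Its second derivative is 0 on $[0,1]\cup[4,\infty)$, 1 on $[2,3]$, and affine on the two remaining intervals.

We have $(|a|-2\theta)_+^2\le\nu(a)\le a^2$. Since $\nu''$ is nondecreasing on $[0,\infty)$, integrating $(\nu'^2)'=2\nu'\nu''$ gives $\nu'^2\le2\nu\nu''$.

Let $\theta_t=8\theta e^{t/\ell}$. For $a\in\mathbb R^N$, define

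$$\beta_t(a)=\frac1{\ell\theta_t}\sum_{j>t}\frac{\nu(a_j)}{\theta_j},\qquad\mu_t(a)=\Big(\frac{a_t^2}{\theta_t^2}+\beta_t(a)\Big)^{1/2},$$

$$\varphi_t(a)=a_t\,\chi(\mu_t(a)),\qquad\Psi(a)=\sum_t\theta_t^2\,g(\mu_t(a)).$$

With a large absolute constant $K$, set

$$F(s,\eta)=\langle s,\eta\rangle-\langle\varphi(s),\varphi(\eta)\rangle+K\Psi(s)-K\Psi(\eta).$$

This function is $C^2$ because $\chi$ and $g$ are constant near zero.

**(ii) Proof of (a) and (b).** We have $|\varphi_t(a)|\le\min\{|a_t|,3\theta_t\}$, $g(\mu)\le2\mu$ and $\theta_t\mu_t(a)\le\sqrt2|a|_\infty$. These give (a).

On the set in (b), every index $t>j$ has $\mu_t<1$ for both arguments, so its contributions to $F$ sum to zero. For $t\le j$, the quantity $\mu_t$ does not depend on the coordinates after $j$, because $\nu$ vanishes on them. This gives (b).

**(iii) Convexity and concavity.** Dots denote derivatives at $a$ in a direction $h$. Let $q_t$ be the second derivative of $\theta_t^2\mu_t^2/2$. Then

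$$h_t^2\le q_t\le\bar q_t(h):=h_t^2+\frac1\ell\sum_{j>t}e^{-(j-t)/\ell}h_j^2.$$

For $R=\mu_t^2$, the inequality $\nu'^2\le2\nu\nu''$ and Cauchy–Schwarz give $\dot R^2\le2R\ddot R$. Where $\mu_t>0$, this says $\ddot\mu_t\ge0$. So $q_t=\theta_t^2\dot\mu_t^2+\theta_t^2\mu_t\ddot\mu_t$ is a sum of two nonnegative terms.

In $\ddot\Psi$, these two terms have coefficients $g''(\mu_t)$ and $g'(\mu_t)/\mu_t$. Both coefficients lie in $[0,4/\mu_t]$, vanish for $\mu_t\le1$, and are at least $1/6$ for $2\le\mu_t\le3$. Therefore

$$\frac16\sum_{t:\,2\le\mu_t\le3}q_t\ \le\ \ddot\Psi\ \le\ 4\sum_{t:\,\mu_t\ge1}\frac{\bar q_t(h)}{\mu_t}.\tag{4}$$

Next,

$$\dot\varphi_t=\chi h_t+a_t\chi'\dot\mu_t,\qquad\ddot\varphi_t=2\chi'\dot\mu_th_t+a_t(\chi''\dot\mu_t^2+\chi'\ddot\mu_t).$$

Since $|a_t|\le\theta_t\mu_t$, we get $|\dot\varphi_t|\lesssim\sqrt{q_t}$ and $|\ddot\varphi_t|\lesssim q_t/\theta_t$. Moreover, $\ddot\varphi_t=0$ unless $2\le\mu_t\le3$. By (4), for $K$ large and every $a'$,

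$$\sum_t|\varphi_t(a')|\,|\ddot\varphi_t(a)|\le K\ddot\Psi(a).\tag{5}$$

Hence $F$ is convex in $s$ and concave in $\eta$.

**(iv) Few coordinates carry curvature.** Let $t_0=t_0(a)$ be the first index with $\beta_{t_0}\le3/4$. It exists because $\beta_N=0$. The sequence $\theta_t\beta_t$ is nonincreasing, so

$$\mu_t^2\ge\beta_t>\tfrac34e^{(t_0-1-t)/\ell}\qquad(t<t_0).$$

If $t>t_0$ and $\mu_t\ge1$, then $\beta_t\le3/4$ forces $|a_t|\ge\theta_t/2$, and hence $\nu(a_t)\ge\theta_t^2/16$. Such an index contributes at least $1/(16\ell)$ to $\beta_{t_0}$, so there are at most $12\ell$ of them. These two observations give

$$\sum_{t:\,\mu_t\ge1}\frac1{\mu_t}\lesssim\ell,\qquad|I(a)|\lesssim\ell,\tag{6}$$

where $I(a)=\{t\le t_0:\mu_t\le3\}\cup\{t>t_0:\mu_t\ge2\}$. Outside $I(a)$, we have $\dot\varphi_t=h_t\mathbf1_{t>t_0}$.

Now suppose $\|h\|_{[\ell]}\le1$, and write $h=u+m$ accordingly. Since $\sum_{i\ge1}e^{-i/\ell}\le\ell$, we have $\sum_t\bar q_t(u)\le2$ and $\bar q_t(m)\le2/\ell$. For all weights $\pi_t\in[0,1]$, it follows that

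$$\sum_t\pi_t\bar q_t(h)\le4+\frac4\ell\sum_t\pi_t.\tag{7}$$

**(v) Proof of (c).** By homogeneity, assume $\|b\|_{[1]},\|h\|_{[\ell]}\le1$. Lemma 7 gives $\|\partial b\|_{[\ell]}\le3$. By (4)–(7), the pure second derivatives of $F$ in $s$ and in $\eta$ are $O(1)$.

The mixed derivative is $\langle\partial b,h\rangle-\sum_t\dot\varphi_t(s)\dot\varphi_t(\eta)$. Lemma 7 bounds its first term. With $j=\max\{t_0(s),t_0(\eta)\}$, the remaining sum equals

$$\sum_{t>j}(\partial b)_th_t+O\Big(\sum_{t\in I(s)\cup I(\eta)}\sqrt{\bar q_t(\partial b)\,\bar q_t(h)}\Big).$$

This is $O(1)$ by Lemma 7, Cauchy–Schwarz, (6) and (7). ∎

### B.3 Proof of Theorem 1

**(i) Parameters.** Let $N$ be the power of two with $T<N\le2T$. Pad the method to $N-1$ queries $z_j=(x_j,y_j)$, and denote its output by $z_N$.

If the given ideal of $\mathcal J_i$ is a spin factor, put $k_i=1$. Otherwise $n_i\ge\sqrt{C_*/2}\,T^6$, and we let $k_i$ be the largest power of two not exceeding $\min\{N,(\ln n_i)/21\}$. By exchanging the players and negating $f$, we may assume $k_2\le k_1$. Set

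$$\ell_i=\frac N{k_i},\qquad\delta_i=\frac1{2\sqrt{\ell_i}},\qquad\theta=\frac{c_1e^{-k_2}}{N^2},\qquad d=\lceil C_1e^{2k_2}N^5\rceil.$$

We choose $c_1$ small, then $C_1$ large, and then $C_*$ large. For a matrix ideal,

$$4^{k_i}d\le64C_1\,30^{k_i}T^5\le64C_1n_i^{1/6}T^5\le n_i.$$

If either ideal is a spin factor, then $k_2=1$ and $d+1\le C_*T^{12}$. So Proposition 3 applies to both players. Since $\delta_i\gtrsim\min\{1,\sqrt{\ln n_i/T}\}$, it suffices to force gap $\gtrsim\delta_1\delta_2$ with $L$ an absolute constant, and then to rescale. Note that $\delta_1\delta_2\ge1/(4N)$.

**(ii) The chain.** Draw independent families $(G_t)$ in $\mathcal J_1$ and $(G'_t)$ in $\mathcal J_2$ from Proposition 3. Denote their maps by $\xi,\eta$ and their distinguished points by $x^*,y^*$. Let $\mathcal G$ be the event that conclusion (b) holds for both, so that $\mathbb P(\mathcal G)\ge0.8$. Define

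$$s(x)=\partial\big(\delta_1\operatorname{tr}(x)\mathbf1-\xi(x)\big),\qquad f_0(x,y)=\langle s(x),\eta(y)\rangle.$$

On $\Delta_1$, we have $s_1=\delta_1-\xi_1$ and $s_t=\xi_{t-1}-\xi_t$ for $t\ge2$. Hence $\sum_ts_t=\delta_1-\xi_N$.

On $\mathcal G$, Lemma 7 shows that $|f_0|$, $|s|_2$ and $|\eta|_\infty$ are $O(1)$ on $Z$. Let $\tau$ bound both $|\xi(x^*)-\delta_1\mathbf1|_2$ and $|\eta(y^*)-\delta_2\mathbf1|_2$. The same lemma gives $|f_0(x^*,y)|\lesssim\tau$ and $|f_0(x,y^*)-\delta_2\sum_ts_t(x)|\lesssim\tau$. Thus, for all $(x,y)\in Z$,

$$f_0(x,y^*)-f_0(x^*,y)\ge\delta_2(\delta_1-\xi_N(x))-C\tau.\tag{8}$$

**(iii) Randomized methods.** Take $F$ from Proposition 4 with $\ell=\ell_2$, and let $f(x,y)=F(s(x),\eta(y))$. This function is convex-concave. On $\mathcal G$, part (c) bounds its second derivative in any direction $(u,v)$ by $C(\|u\|_1+\|v\|_1)^2$. By polarization, $f$ is $O(1)$-smooth.

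Consider an auxiliary run in which query $j$ is answered using $F(s(x)^{\le j},\eta(y)^{\le j})$. This function involves only $G_t,G_t'$ with $t\le j$. So $z_j$ is determined by the method's random seed and by the $G_t,G'_t$ with $t<j$.

Elements of $\Delta_i$ have $\|\cdot\|_2\le1$. By Proposition 3(a) and a union bound, the event

$$|\xi_t(x_j)|,\ |\eta_t(y_j)|<\theta/2\qquad\text{for all }1\le j\le t\le N\tag{9}$$

fails with probability at most $4N^2e^{-\theta^2d/16}\le0.1$. Under (9), we have $|s_t(x_j)|,|\eta_t(y_j)|<\theta$ for all $t>j$. By Proposition 4(b) and induction on $j$, the auxiliary run then coincides with the run on $f$.

With probability at least $0.7$, both $\mathcal G$ and (9) hold. By (8) and Proposition 4(a), the gap of $z_N$ is then at least

$$\delta_1\delta_2-\theta-C\sqrt{N/d}-CN\theta e^{k_2}\ \ge\ \tfrac12\delta_1\delta_2.$$

The gap is always nonnegative. By averaging, some realization of the two families in $\mathcal G$ gives expected gap at least $\delta_1\delta_2/3$ over the seed. This proves the bound on $\mathcal E^{\rm ran}(T)$.

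**(iv) Deterministic methods on bilinear games.** Once the method has chosen $z_t$, let $H_t=G_t-\Pi_tG_t$, where $\Pi_t$ is the orthogonal projection onto the span of $x_1,\dots,x_t$. Define $H'_t$ in the same way from $y_1,\dots,y_t$. Use $H_t,H_t'$ in place of $G_t,G'_t$ in the definitions of $\xi,\eta$ and $f_0$.

Now $\xi_t(x_j)=\eta_t(y_j)=0$ for $t\ge j$. The value and gradient of $f_0$ at $z_j$ therefore involve only $H_t,H'_t$ with $t\le j$. So the construction is well defined, and all answers are those of the final bilinear function $f_0$.

The projection $\Pi_t$ is determined before $G_t$ is drawn. Proposition 3(a) gives $\mathbb E\sum_t\|\Pi_tG_t\|_2^2\le2N^2/d$, and likewise for the second player. With positive probability, $\mathcal G$ holds and both sums are at most $40N^2/d$. Fix such a realization.

The replacement changes $\xi(x)$ by at most $7N\|x\|_1/\sqrt d$ in $|\cdot|_2$, and similarly for $\eta$. So $f_0$ is still $O(1)$ on $Z$, and (8) holds with $\tau\lesssim N/\sqrt d$. Since $\xi_N(x_N)=0$, the gap is at least $\delta_1\delta_2/2$. ∎

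## C Proofs for Section 4

### C.1 Entropy Estimates

**Lemma 8.** *For $x,x'$ in the relative interior of a generalized simplex and any $h\in\mathcal J$,*

$$|\langle h,x'-x\rangle|\le2\sqrt{\langle h^2,x\rangle D(x',x)}+\|h\|_\infty D(x',x).$$

*For positive probability vectors $q,q'$ and a vector $h\ge0$, we also have $\sum_jq'_jh_j\le2\sum_jq_jh_j+2|h|_\infty\mathrm{KL}(q',q)$.*

*Proof.* By (2), applied to a Jordan frame of $h$, the first claim reduces to probability vectors $q,q'$. Put $u=\sqrt{q'}-\sqrt q$, and recall that $|u|_2^2\le\mathrm{KL}(q',q)$. The first claim follows from $q'-q=2\sqrt q\,u+u^2$ and Cauchy–Schwarz. The second follows from $q'\le2q+2u^2$. ∎

Let $z,z'\in Z_1$, with primes marking the components of $z'$. We have the chain rule

$$D(x',x)=\mathrm{KL}(p',p)+D^{\rm in}(x',x),\qquad D^{\rm in}(x',x)=\sum_ip_i'D(v'_i,v_i).$$

Since $\sum_ip_i\Phi(v_i)=\Phi(x)-\sum_ip_i\ln p_i$, it follows that

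$$D_\Theta(z',z)=D_1(x',x)+D_2(y',y),\qquad D_i=D^{\rm in}/\lambda_i+D/\Lambda.$$

This is nonnegative, so $\Theta$ is convex.

Write $\tilde v_i=v'_i-v_i$ and $\tilde w_j=w_j'-w_j$. Let $\tau_1=\sum_ip'_i\|\tilde v_i\|_1$ and $\tau_2=\sum_jq'_j\|\tilde w_j\|_1$. If $D_1(x',x)\le\sigma^2$, then (2) gives

$$\begin{gathered}\mathrm{KL}(p',p)\le\Lambda\sigma^2,\qquad\tau_1^2\le\sum_ip'_i\|\tilde v_i\|_1^2\le2D^{\rm in}(x',x)\le2\lambda_1\sigma^2,\\ \max\{|p'-p|_1,\ \|x'-x\|_1,\ \tau_1\}\le2\sigma\sqrt\Lambda.\end{gathered}\tag{10}$$

The same bounds hold for the second player, with $\lambda_2$. We abbreviate $B_{ij}=B(v_i,w_j)$.

**Lemma 9.** *Suppose that $D_1(x',x),D_2(y',y)\le\sigma^2$, and let $E$ be bilinear with $|E|\le2$ on $Z$. Put $\Gamma=\sigma(\sqrt{S_z(E)}+\sigma\Lambda)$ and $a_i=\sum_jq'_j|E(v_i,\tilde w_j)|$. Then $\sum_ip_ia_i^2\lesssim\Gamma^2$, and likewise with the players exchanged. Moreover,*

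$$|E(x'-x,y'-y)|\lesssim\sigma^2\sqrt{\lambda_1\lambda_2}+\sigma\sqrt\Lambda\,\Gamma.$$

*Proof.* Apply the first part of Lemma 8 in each simple ideal of $\mathcal J_2$, then Cauchy–Schwarz in $j$, and then the second part of Lemma 8. This gives

$$a_i^2\lesssim\lambda_2\sigma^2\sum_jq'_j\langle(Ev_i)^2,w_j\rangle+\lambda_2^2\sigma^4\lesssim\lambda_2\sigma^2\langle(Ev_i)^2,y\rangle+\Lambda^2\sigma^4.$$

Averaging with the weights $p_i$ proves the first claim. For $b_i=|\sum_j(q'_j-q_j)E_{ij}|$, Lemma 8 similarly gives

$$\sum_ip_ib_i^2\lesssim\Lambda\sigma^2S^0_z(E)+\Lambda^2\sigma^4\lesssim\Gamma^2.$$

Split $x'-x=x^{\rm out}+x^{\rm in}$, where $x^{\rm out}=\sum_i(p'_i-p_i)v_i$ and $x^{\rm in}=\sum_ip'_i\tilde v_i$. Split $y'-y$ in the same way. Then

$$E(x'-x,y'-y)=E(x^{\rm out},y'-y)+E(x^{\rm in},y^{\rm out})+E(x^{\rm in},y^{\rm in}).$$

The numbers $h_i=E(v_i,y'-y)$ satisfy $|h_i|\le a_i+b_i$ and $|h_i|\le4\sigma\sqrt\Lambda$. Lemma 8, applied to $p$ and $p'$, bounds the first term by $C\sigma\sqrt\Lambda\,\Gamma$. The same argument with the players exchanged, applied to $h_j=E(x^{\rm in},w_j)$, bounds the second. The third has absolute value at most $2\tau_1\tau_2\le4\sigma^2\sqrt{\lambda_1\lambda_2}$. ∎

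### C.2 Approximate Convexity of the Potential

**Lemma 10.** *There is an absolute constant $\kappa\in(0,\frac14]$ such that the following holds. Let $z,z'\in Z_1$, and let $M,M'$ be bilinear forms bounded by 1 on $Z$. With $E=M'-M$,*

$$V(z',M')-V(z,M)-\langle\nabla V(z,M),(z'-z,E)\rangle\ \ge\ \tfrac12\big(D_\Theta(z',z)+\kappa\alpha S_z(E)\big)-\frac1N.$$

*Proof.* Put $\sigma^2=D_\Theta(z',z)$, and take $\Gamma$ from Lemma 9. A dot denotes the derivative at $z$ in the direction $z'-z$. Since $S_z$ is quadratic, the left side equals

$$\sigma^2+\kappa\alpha S_z(E)+\kappa\alpha(\Lambda R^0+\lambda_2R^1+\lambda_1R^2),\qquad R^k=S^k_{z'}(M')-S^k_z(M')-\dot S^k_z(M).\tag{11}$$

We have $\dot p_i=p_i'-p_i$ and $p_i\dot v_i=p'_i\tilde v_i$, and likewise for the second player.

**(i) The terms $R^1$ and $R^2$.** For a form $B$ bounded by 1,

$$\dot S^1_z(B)=\sum_i(p_i'-p_i)\langle(Bv_i)^2,y\rangle+\sum_ip_i\langle(Bv_i)^2,y'-y\rangle+2\sum_ip_i'\langle Bv_i\circ B\tilde v_i,y\rangle.$$

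The form $(a,b)\mapsto\langle a\circ b,y\rangle$ is positive semidefinite, so $|\langle a\circ b,y\rangle|\le\|a\|_\infty\|b\|_\infty$. Hence

$$|\dot S_z^1(B)|\le|p'-p|_1+\|y'-y\|_1+2\tau_1.$$

Changing $p$, then $y$, and then the $v_i$ gives the same bound for $|S^1_{z'}(B)-S^1_z(B)|$. By (10) and the definition of $\lambda_1$,

$$\alpha\lambda_2|R^1|\lesssim\frac{\sigma\Lambda^{3/2}}{N\lambda_1}\le\frac\sigma{\sqrt N}.$$

Symmetrically, $\alpha\lambda_1|R^2|\lesssim\sigma/\sqrt N$.

**(ii) The term $R^0$.** Here

$$\begin{aligned}\dot S_z^0(B)={}&\sum_{i,j}\big((p'_i-p_i)q_j+p_i(q'_j-q_j)\big)B_{ij}^2\\&+2\sum_{i,j}p'_iq_jB_{ij}B(\tilde v_i,w_j)+2\sum_{i,j}p_iq'_jB_{ij}B(v_i,\tilde w_j).\end{aligned}\tag{12}$$

By convexity of the square,

$$B(v_i',w'_j)^2\ge B_{ij}^2+2B_{ij}\big(B(\tilde v_i,w_j)+B(v_i,\tilde w_j)+B(\tilde v_i,\tilde w_j)\big).$$

Sum this with the weights $p'_iq'_j$, and subtract $S^0_z(B)$ and (12). Every remaining term contains one increment from each player. For $B=M'$, we obtain

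$$S^0_{z'}(M')-S^0_z(M')-\dot S^0_z(M')\ge-2(|p'-p|_1+\tau_1)(|q'-q|_1+\tau_2)\ge-32\Lambda\sigma^2.$$

Next we show that $|\dot S_z^0(M')-\dot S^0_z(M)|\lesssim\Gamma$. The numbers $h_i=\sum_jq_j(M_{ij}'^2-M_{ij}^2)$ satisfy $|h_i|\le1$ and $\sum_ip_ih_i^2\le4S^0_z(E)$. Lemma 8 gives $|\sum_i(p'_i-p_i)h_i|\lesssim\Gamma$. The part containing $q'-q$ is symmetric.

For the last sum in (12), use

$$M'_{ij}M'(v_i,\tilde w_j)-M_{ij}M(v_i,\tilde w_j)=E_{ij}M'(v_i,\tilde w_j)+M_{ij}E(v_i,\tilde w_j).$$

The sum of these terms with the weights $p_iq'_j$ has absolute value at most

$$\Big(\sum_{i,j}p_iq'_jE_{ij}^2\Big)^{1/2}\Big(\sum_jq'_j\|\tilde w_j\|_1^2\Big)^{1/2}+\sum_ip_ia_i.$$

By Lemma 8, the first bracket is at most $2S^0_z(E)+8\Lambda\sigma^2$. So the whole expression is $\lesssim\Gamma$, by (10) and Lemma 9. The other sum in (12) is symmetric.

Thus $R^0\ge-C\Gamma$. Since $\alpha\Lambda^2\le1$,

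$$\alpha\Lambda R^0\ge-C\sigma\big(\sqrt{\alpha S_z(E)}+\sigma\big)\ge-\tfrac12\alpha S_z(E)-C\sigma^2.$$

**(iii) Conclusion.** For an absolute constant $C_3\ge1$, the expression (11) is at least

$$\sigma^2+\tfrac12\kappa\alpha S_z(E)-\kappa C_3\big(\sigma^2+\sigma/\sqrt N\big).$$

Take $\kappa=1/(4C_3)$ and use $\sigma/\sqrt N\le\sigma^2+1/N$. ∎

### C.3 Proof of Theorem 5

The minimizers in steps 1 and 2 exist by compactness, since $f$ itself is consistent. The point in step 3 exists by the minimax theorem, because $U_t$ is compact and convex and $\omega_{\hat M_t}$ is bilinear and antisymmetric. Ties are broken measurably.

Suppose that $Z_{N+1}\neq\emptyset$. Then the minimizers $(z_t,M_t)$ are defined for $t\le N+1$. They minimize $V$ over decreasing convex sets, so

$$\langle\nabla V(z_t,M_t),(z_{t+1}-z_t,M_{t+1}-M_t)\rangle\ge0.$$

Consistent forms satisfy $\alpha S_z(B)\le5/\Lambda<8$, so $V$ takes values in $[-3,2]$. Summing Lemma 10 over $t\le N$ shows that some round $t$ satisfies

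$$D_\Theta(z_{t+1},z_t)+\kappa\alpha S_{z_t}(M_{t+1}-M_t)\le12/N.$$

In particular, $z_{t+1}\in U_t$. Let $E=M_{t+1}-\hat M_t$. The form $M_{t+1}$ was a candidate in step 2, so the triangle inequality gives

$$S_{z_t}(E)\le4S_{z_t}(M_{t+1}-M_t)\lesssim\frac1{\alpha N}=\frac{\lambda_1\lambda_2}\Lambda.$$

Both $M_{t+1}$ and $\hat M_t$ agree with the answer at $z_t=(x_t,y_t)$, so $E(x_t,\cdot)=0$ and $E(\cdot,y_t)=0$. The form $M_{t+1}$ also agrees with the answer at $\hat z_t=(\hat x_t,\hat y_t)$. By steps 4 and 3,

$$\begin{aligned}\varepsilon&\le\omega_f(\hat z_t,z_{t+1})=\omega_{M_{t+1}}(\hat z_t,z_{t+1})\le\omega_E(\hat z_t,z_{t+1})\\&=E(\hat x_t-x_t,\,y_{t+1}-y_t)-E(x_{t+1}-x_t,\,\hat y_t-y_t).\end{aligned}$$

Apply Lemma 9 to both terms with $\sigma^2=12/N$. This gives

$$\varepsilon\lesssim\frac1N\Big(\sqrt{\lambda_1\lambda_2}+\sqrt{\Lambda S_{z_t}(E)}+\frac{\Lambda^{3/2}}{\sqrt N}\Big)\lesssim\frac{\sqrt{\lambda_1\lambda_2}}N.$$

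The implied constant does not depend on $C_2$, so this is a contradiction for $C_2$ large. The method therefore stops after at most $2N\le T$ queries.

When it stops, every $z\in Z_1$ has $\min_t\omega_f(\hat z_t,z)<\varepsilon$. By the minimax theorem, some convex combination $\bar z$ of the $\hat z_t$ satisfies $\omega_f(\bar z,z)\le\varepsilon$ for all $z\in Z_1$. Since $|\omega_f|\le2$ on $Z\times Z$, passing from $Z_1$ to $Z$ adds at most $4\varepsilon$. The output thus has gap at most $5\varepsilon\lesssim\sqrt{\lambda_1\lambda_2}/N$, which is the stated bound. ∎
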